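\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathcal B}
\newcommand{\cB}{\overline{\mathcal B}}
\newcommand{\C}{\mathcal C}
\newcommand{\Sp}{\mathcal S}
\newcommand{\eps}{\varepsilon}
\newcommand{\tto}{\rightrightarrows}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\sk}[1]{\langle #1\rangle}
\newcommand{\gph}{\operatorname{gph}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\cocl}{\operatorname{cocl}}
\newcommand{\boxedtext}[1]{\medskip\noindent\fbox{\begin{minipage}{0.96\textwidth}#1\end{minipage}}\medskip}

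\title{On Clarke stationarity and deterministic complexity in the implicit programming approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gfrerer, Ko\v cvara and Outrata solve mathematical programs with equilibrium constraints (MPECs) by a bundle method supplied with pseudosubgradients. They obtain one accumulation point satisfying a condition weaker than Clarke stationarity. We give a deterministic cutting plane method which uses the same oracle under the same assumptions, and all of whose accumulation points are Clarke stationary for the reduced problem. The equilibria may be computed inexactly. If the equilibrium is strongly regular, its multivalued part is semialgebraic and the other data have Lipschitz derivatives, the method certifies $(\delta,\eps)$-stationarity after $O(1/(\delta\eps))$ oracle calls, up to a factor polynomial in the description length of the multivalued part and in the logarithms of $1/\eps$ and of the Lipschitz constants. Without a bound on that length, every deterministic method needs exponentially many calls.
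\end{abstract}

\section{Introduction}

A vector produced by a nonsmooth chain rule need not be a subgradient. Norkin \cite{No} showed that one can still minimize with such vectors if they have a semismoothness property, and Dempe and Bard \cite{DB} brought this idea into bilevel programming. It has now been developed \cite{GO,GKO} for the problem
\begin{equation}\label{MPEC}
\min\ \varphi(x,y)\quad\mbox{subject to}\quad 0\in f(x,y)+Q(x,y),\quad x\in U_{ad},
\end{equation}
where $x\in\R^n$, $y\in\R^m$, $\varphi$ is locally Lipschitz, $f$ is continuously differentiable and $Q$ has a closed graph. If the generalized equation (GE) has a unique solution $S(x)$, the implicit programming (ImP) approach passes to the reduced problem
\begin{equation}\label{Red}
\min\ \vartheta(x):=\varphi(x,S(x))\quad\mbox{subject to}\quad x\in U_{ad}.
\end{equation}

In \cite{GKO}, one adjoint equation yields an element of a semismooth derivative $\Theta$ of $\vartheta$. The convergence result \cite[Theorem 3.1]{GKO} says the following. If $U_{ad}$ is a polyhedron and the BT algorithm \cite{SZ}, run with this oracle, generates a bounded sequence, then some accumulation point satisfies
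\begin{equation}\label{Pseudo}
0\in(\cocl\Theta)(\hat x)+N_{U_{ad}}(\hat x).
\end{equation}
This is weaker than Clarke stationarity (C-stationarity),
\begin{equation}\label{Cstat}
0\in\partial_c\vartheta(\hat x)+N_{U_{ad}}(\hat x).
\end{equation}
BT can indeed stop at a point violating \eqref{Cstat} \cite[Example 3.4]{GKO}, so a stronger conclusion requires a different method.

Our goal is to reach \eqref{Cstat} with the same oracle, deterministically, and with a bound on the work. We prove three results.
\begin{enumerate}
\item Under the assumptions of \cite{GKO}, every accumulation point of our method satisfies \eqref{Cstat}. The set $U_{ad}$ may be any closed convex set, and the GE may be solved inexactly (Theorems \ref{ThConv} and \ref{ThMPEC}(i)).
\item Let $\gph Q$ be given by an existential semialgebraic formula of length $\nu$. Let $f,\varphi$ be arbitrary $C^{1,1}$ functions and let the GE be strongly regular, with constants bounded by $\kappa$. Then the method certifies a $(\delta,\eps)$-stationary point of \eqref{Red} after at most
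\begin{equation}\label{Bound}
\Big(\nu+\log\frac{\kappa}{\eps}\Big)^{c}\Big(1+\frac{\Delta}{\delta\eps}\Big)
\end{equation}
oracle calls, where $\Delta$ is the initial optimality gap and $c$ is an absolute constant (Theorem \ref{ThMPEC}(ii)).
\item A polynomial dependence on $\nu$ is unavoidable (Proposition \ref{PropLower}).
\end{enumerate}

Asymptotic C-stationarity alone can also be approached by random gradient sampling \cite{BLO}, used for bilevel programs in \cite{SR}, or by direct search along dense sets of directions \cite{AD}. Random avoidance of artificial critical points is studied in \cite{BP}. The main advance over these works is \eqref{Bound}. For general Lipschitz functions, randomized versions of Goldstein's method \cite{Go} need, up to logarithms, $O(\delta^{-1}\eps^{-3})$ calls \cite{Zh,DDLPY}, or $O(n\delta^{-1}\eps^{-2})$ calls if cutting planes are used \cite{DDLPY}. These bounds do not involve $\nu$, but they require gradients that are exact almost everywhere. The order $\delta^{-1}\eps^{-1}$ is obtained in \cite{DDLPY} for weakly convex functions, a class that does not contain our reduced objectives. The complexity results for nonsmooth reduced problems in \cite{CSY,KPWZS} are randomized too. The deterministic bounds of \cite{KL,JKLSZ} need exact directional subgradients and a nonconvexity modulus, or smoothness, or access to a network representation. We know of no earlier deterministic polynomial bound for the class in item 2.

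We take from \cite{DDLPY} the search for a descent step by cutting planes. Bisection line searches go back at least to \cite{Mi}, and replacing random points by a fixed sample through Vapnik--Chervonenkis (VC) theory is known from real complexity theory \cite{CKKLW}. That replacement does not apply directly here, because $f$ and $\varphi$ range over an infinite-dimensional class. We therefore first zoom into a very small ball, where the problem is close to its partial linearization. An oscillation estimate for semismooth derivatives (Lemma \ref{LemOsc}) then controls the answers of the oracle, including inexact ones. A useful answer is located by bisection for a level crossing, and it is accepted only if nearby answers agree with it.

The method uses a fixed sequence of sample points. For item 1, any dense sequence will do. For item 2 the sequence depends only on $n$, but we prove its existence by a probabilistic argument and have no explicit construction. We count oracle calls in exact real arithmetic, do not optimize $c$, and make no claim about practical performance.

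Section 2 collects the tools. Section 3 treats problem \eqref{Red}, and Sections 4 and 5 apply the results to MPECs and bilevel programs.

We write $\B_r(x)$ and $\cB_r(x)$ for open and closed Euclidean balls, $e_i$ for the unit vectors, and $F(X):=\bigcup_{x\in X}F(x)$ for a multifunction $F$. Derivatives of scalar functions are column vectors.

\section{Preliminaries}

\subsection{Nonsmooth analysis}

Let $\Omega\subset\R^n$ be open. A function $\vartheta:\Omega\to\R$ is \emph{$\Theta$-semismooth} ($\Theta$-ss) if $\Theta:\Omega\tto\R^n$ is locally bounded with nonempty values and, for each $x\in\Omega$,
\[
\sup_{\xi\in\Theta(z)}|\vartheta(z)-\vartheta(x)-\sk{\xi,z-x}|=o(\norm{z-x})\quad\mbox{as }z\to x.
\]
The mapping $\cocl\Theta$ arises by closing the graph of $\Theta$ and then convexifying the values.

\begin{proposition}[{\cite{GO}; see \cite[Lemmas 2.6, 2.10, Proposition 2.12]{GKO}}]\label{PropG}
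Let $\vartheta$ be $\Theta$-ss and $G:=\cocl\Theta$. Then $\vartheta$ is locally Lipschitz and $G$-ss. The mapping $G$ is upper semicontinuous (usc) with compact values, $\partial_c\vartheta(x)\subset G(x)$ for all $x\in\Omega$, and $G(x)$ is a singleton for almost all $x\in\Omega$.
\end{proposition}

Every locally Lipschitz semialgebraic function $h$ is $\partial_ch$-ss \cite{BDL}.

Let $U_{ad}\subset\Omega$ be closed and convex. If $\cB_\delta(x)\subset\Omega$, put $\partial_\delta\vartheta(x):=\operatorname{conv}\partial_c\vartheta(\cB_\delta(x))$. Such a point $x\in U_{ad}$ is called \emph{$(\delta,\eps)$-stationary} if there is no $d$ with
\begin{equation}\label{Dir}
x+d\in U_{ad},\qquad\norm d\le\delta,\qquad\sk{\xi,d}<-\delta\eps\quad\forall\xi\in\partial_\delta\vartheta(x).
\end{equation}
For $U_{ad}=\R^n$ this is the usual Goldstein condition $\dist(0,\partial_\delta\vartheta(x))\le\eps$. Only Clarke subgradients enter this definition.

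\subsection{Semialgebraic sets with short descriptions}

Let $\nu\ge2$ and $b\ge1$ be integers. A subset of $\R^k$, $k\le\nu$, is \emph{$(\nu,b)$-simple} if it is defined by a prenex formula with at most $b$ blocks of quantifiers and at most $\nu$ symbols. The symbols are variables, arbitrary real constants, $+,-,\cdot,=,<$, brackets, connectives and quantifiers. A mapping is $(\nu,b)$-simple if its graph is.

Throughout, constants in $O(1)$ depend only on $b$. We call an object \emph{short} if it is $(\nu^{O(1)},O(1))$-simple. Shortness survives a bounded number of the following operations: negation, quantification over one block of variables, and conjunction or disjunction of $\nu^{O(1)}$ short formulas. For the last operation, rename the bound variables and merge corresponding blocks. Hence closures, limits, derivatives, tangent cones, lexicographic minima and, by Carath\'eodory's theorem, convex hulls of short objects are short.

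Let $\C:=[0,1]\times[0,n^{-1/2}]^n$ carry the uniform probability measure $\mathbb P$. Its points are written $\omega=(s,v)$, so that $\norm v\le1$. A \emph{design} is a dense sequence $\omega_l=(s_l,v_l)$, $l\ge1$, in $\C$. The next lemma combines standard results; cf.\ \cite{GJ}.

\begin{lemma}\label{LemDesign}
There are integers $c_b$, depending only on $b$, with the following properties.
\begin{enumerate}
\item[(i)] A $(\nu,b)$-simple subset of $\R$ has at most $2^{\nu^{c_b}}$ connected components.
\item[(ii)] For every $n$ there is a design such that, for all $\nu$ and $b$, its first $\nu^{c_b}$ terms meet every $(\nu,b)$-simple set $Z\subset\C$ with $\mathbb P(Z)\ge1/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Treat the real constants in a formula as additional free variables. This leaves at most $(O(\nu))^\nu$ formulas, up to renaming bound variables. By quantifier elimination with a fixed number of blocks \cite[Chapter 14]{BPR}, each is equivalent to a Boolean combination of sign conditions on at most $P=2^{\nu^{O(1)}}$ polynomials of degree at most $P$. Counting roots gives (i).

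A family of $MP$ polynomials of degree at most $P$ in $\nu$ variables has at most $(O(MP^2))^\nu$ sign patterns \cite[Chapter 7]{BPR}. So the $(\nu,b)$-simple sets cut out at most $(M2^{\nu^{O(1)}})^\nu$ subsets of any $M$ points, and their VC dimension $V$ is at most $\nu^{O(1)}$. By the net theorem \cite{HW}, $O(V+\log(1/p))$ independent uniform points meet all sets of the class with measure at least $1/2$, except with probability $p$. Take $p=2^{-\nu-b}$ and sum over $\nu\ge n+1$ and $b\ge1$. An independent uniform sequence, which is almost surely dense, thus satisfies (ii) with probability at least $1-2^{-n}$.
\end{proof}

A design as in (ii) is called \emph{universal}. It is fixed before the problem is given.

\subsection{On the oscillation of semismooth derivatives}

The following estimate is linear in the radius $q$ and involves no \L ojasiewicz exponent. It holds on every segment parallel to an axis, which allows us to use it inside a subspace of measure zero.

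\begin{lemma}\label{LemOsc}
Let $W\subset\R^k$ be open, and let $h:W\to\R$ be $\Lambda$-Lipschitz and $H$-ss. Assume that $H$ is $(\nu,b)$-simple and usc, with compact values contained in $\cB_\Lambda(0)$. For $\cB_q(w)\subset W$ put
\[
o_{q,i}(w):=\max\{p_i-p_i'\mid p,p'\in H(\cB_q(w))\}.
\]
If $w(t)=w_0+te_i$ and $\cB_q(w(t))\subset W$ for all $t$ in a bounded interval $T$, then
\[
\int_To_{q,i}(w(t))\,dt\le2^{\nu^{O(1)}}\Lambda q.
\]
\end{lemma}

\begin{proof}
The set of pairs $(u,p)$ with $\norm u\le q$ and $p\in H(w(t)+u)$ is compact. Let $(u^+(t),p^+(t))$ be its lexicographically least element with maximal $p_i$. Define $(u^-(t),p^-(t))$ in the same way with minimal $p_i$. These functions are short.

Call $t$ regular if, near $t$, each coordinate of $u^+$ and $u^-$ is continuous and is either constant or strictly monotone. By the monotonicity theorem \cite{vdD}, only finitely many $t$ are not regular. They form a short set. By Lemma \ref{LemDesign}(i), they divide $T$ into at most $2^{\nu^{O(1)}}$ open intervals. On each such interval $T'$ all coordinates of $u^\pm$ are continuous and monotone, so $\int_{T'}\norm{\dot u^\pm}\le2kq$.

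Outside a finite set, $u^\pm$ and $p^\pm$ are $C^1$. There the definition of semismoothness, applied along the curves $w+u^\pm$ (cf.\ \cite{DD}), gives
\[
\frac d{dt}h(w+u^\pm)=p_i^\pm+\sk{p^\pm,\dot u^\pm}.
\]
The function $F:=h(w+u^+)-h(w+u^-)$ is continuous on $T'$, is $C^1$ outside a finite set with integrable derivative, and satisfies $|F|\le2\Lambda q$. Therefore
\[
\int_{T'}(p_i^+-p_i^-)=\int_{T'}\big(\dot F-\sk{p^+,\dot u^+}+\sk{p^-,\dot u^-}\big)\le4(k+1)\Lambda q.
\]
Summing over the intervals $T'$ proves the claim.
\end{proof}

\section{On a cutting plane method for the reduced problem}

In this section $\vartheta$ is any $\Theta$-ss function on an open set $\Omega$, $G:=\cocl\Theta$, and $U_{ad}\subset\Omega$ is nonempty, closed and convex.

Given $z\in\Omega$ and an accuracy $\eta>0$, the oracle returns a number $\check\vartheta(z)$ with $|\check\vartheta(z)-\vartheta(z)|\le\eta$ and some element of a set $A_\eta(z)$. We assume that
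\begin{equation}\label{Cons}
z_k\to z\in\Omega,\quad\eta_k\to0,\quad\xi_k\in A_{\eta_k}(z_k)\quad\Longrightarrow\quad\dist(\xi_k,G(z))\to0.
\end{equation}
Adding $\partial_c\vartheta(z)$ to $A_\eta(z)$ preserves \eqref{Cons}, so we assume $\partial_c\vartheta(z)\subset A_\eta(z)$. The exact oracle of \cite{GKO} is covered by $A_\eta=G$. We also call the oracle at points of $\Omega\setminus U_{ad}$, which the assumptions on \eqref{MPEC} in \cite{GKO} permit.

\subsection{The algorithm}

Fix a design. A \emph{parameter vector} $\pi=(\delta,\eps,L,J,K,M,\eta)$ consists of reals $\delta,\eps\in(0,1]$, $L\ge1$, $\eta>0$ and integers $J\ge0$, $K\ge3$, $M\ge1$. We put
\begin{equation}\label{Par}
\gamma:=\frac\eps{32},\quad\lambda:=\gamma\delta,\quad\sigma:=\frac\lambda L,\quad\tau:=2^{-J},\quad r:=2^{-K}\tau\delta,\quad\beta:=2^{-K}\frac L\gamma,
\end{equation}
and always require $\eta\le2^{-K}\tau\lambda/8$. For $a,d\in\R^n$, $\omega=(s,v)\in\C$ and $t\in[0,1]$ let
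\[
z_v(t):=a+\tau(td+\sigma v),\qquad
\psi_\omega(t):=\frac{\vartheta(z_v(t))-\vartheta(a)}{\tau\lambda}+6t-2-s.
\]
Thus $v$ shifts the search line and $s$ shifts the level to be crossed. Replacing $\vartheta$ by $\check\vartheta$ gives a computed value $\check\psi_\omega(t)$ with error at most $2^{-K}/4$.

\boxedtext{Procedure Cut$(x,d)$, entered with $\check\vartheta(x+d)>\check\vartheta(x)-\lambda$:
\begin{enumerate}
\item[1)] Halve the segment $[x,x+d]$ $J$ times. Each time keep a half with the larger increment of $\check\vartheta$, reusing the values at the endpoints. Denote the result by $[a,a+\tau d]$.
\item[2)] For $l=1,\dots,M$:
\begin{enumerate}
\item[a)] Halve $[0,1]$ $K$ times. Keep the right half if $\check\psi_{\omega_l}\le0$ at the midpoint, and the left half otherwise. Let $t$ be the final left endpoint and $z:=z_{v_l}(t)$.
\item[b)] Obtain oracle vectors $\xi$ at $z$ and $\xi^j$ at $z+rv_j$, $j=1,\dots,M$. If $\sk{\xi,d}\ge-7\lambda$ and $\norm{\xi^j-\xi}\le\gamma$ for all $j$, return $\xi$.
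\end{enumerate}
\item[3)] Report failure.
\end{enumerate}}

\boxedtext{Procedure Step$(x,\pi)$: Put $D:=\{d\mid x+d\in U_{ad},\ \norm d\le\delta/2\}$ and $E:=\cB_\delta(0)$. Repeat $I:=1+\lfloor2n(n+1)\ln(L/\gamma)\rfloor$ times:
\begin{enumerate}
\item[1)] Let $\bar e$ be the center of $E$ and $d$ its projection onto $D$.
\item[2)] If $\norm{\bar e-d}>\sigma$, put $\xi:=\bar e-d$ and go to 4).
\item[3)] If $\check\vartheta(x+d)\le\check\vartheta(x)-\lambda$, return $x+d$. Otherwise put $\xi:=\mbox{Cut}(x,d)$.
\item[4)] Replace $E$ by the ellipsoid of least volume containing $\{e\in E\mid\sk{\xi,e-\bar e}\le0\}$.
\end{enumerate}
The procedure fails if Cut fails, if a point outside $\Omega$ is requested, or if the loop ends.}

Every requested point lies within $\delta/2+\sigma+r<\delta$ of $x$. One run of Step makes at most
\begin{equation}\label{Cost}
1+I\big(1+J+M(K+M+1)\big)
\end{equation}
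oracle calls. A successful run returns a point of $U_{ad}$ and decreases $\vartheta$ by at least $\lambda-2\eta\ge\delta\eps/64$.

\boxedtext{Algorithm: Fix $x^{(0)}\in U_{ad}$ and a list $\pi_1,\pi_2,\dots$ of parameter vectors. Given $x^{(k)}$, run Step$(x^{(k)},\pi_i)$ for $i=1,2,\dots$, and let $x^{(k+1)}$ be the result of the first successful run.}

If all runs fail, which corresponds to an infinite series of null steps, we regard the sequence as constant from $x^{(k)}$ on.

The analysis rests on two conditions on a pair $(a,d)$. The first ensures that some answer is accepted. The second ensures that accepted answers are nearly Clarke subgradients.
\begin{enumerate}
\item[(H1)] There is $l\le M$ such that $\diam A_\eta(\cB_r(z_{v_l}(t)))\le\gamma$ for all $t\in[0,1]$ with $|\psi_{\omega_l}(t)|\le\beta$.
\item[(H2)] For each point $z$ of the form $z_v(t)$ there is $j\le M$ with $\diam A_\eta(z+rv_j)\le\gamma$.
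\end{enumerate}

\begin{lemma}\label{LemStep}
Let $x\in U_{ad}$, $\cB_\delta(x)\subset\Omega$ and $\partial_\delta\vartheta(x)\subset\cB_L(0)$. Assume (H1) and (H2) whenever $d\in D$ and $[a,a+\tau d]\subset[x,x+d]$. If $x$ is not $(\delta,\eps)$-stationary, then Step$(x,\pi)$ succeeds.
\end{lemma}

\begin{proof}
We first show that Cut does not fail. Its first step gives $\vartheta(a+\tau d)-\vartheta(a)\ge-\tau\lambda-2\eta$. Since $L\sigma=\lambda$, we get $\psi_\omega(0)\le-1$ and $\psi_\omega(1)\ge3/4$ for all $\omega$. Take $l$ from (H1), write $\psi:=\psi_{\omega_l}$, and let $[t,t']$ be the final interval in 2a). Then
\[
t'-t=2^{-K},\qquad\psi(t)\le2^{-K}/4,\qquad\psi(t')\ge-2^{-K}/4.
\]
The Lipschitz constant of $\psi$ is at most $L/(2\gamma)+6$, and $L/\gamma\ge32$. Hence $|\psi(t)|\le\beta$, and (H1) gives $\diam A_\eta(\cB_r(z))\le\gamma$. In particular $\norm{\xi^j-\xi}\le\gamma$ for all $j$.

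Moreover, $\psi(t')-\psi(t)\ge-2^{-K}/2$. Lebourg's mean value theorem \cite{Cl} yields $\xi'\in\partial_c\vartheta(\cB_r(z))$ with $\sk{\xi',d}\ge-13\lambda/2$. As $\norm{\xi-\xi'}\le\gamma$ and $\gamma\norm d\le\lambda/2$, we have $\sk{\xi,d}\ge-7\lambda$. So Cut returns at index $l$ at the latest.

By (H2), any returned vector satisfies
\begin{equation}\label{Good}
\sk{\xi,d}\ge-7\lambda,\qquad\dist(\xi,\partial_\delta\vartheta(x))\le2\gamma,\qquad\norm\xi\le2L.
\end{equation}
Let $d^*\in D$ be one half of a vector satisfying \eqref{Dir}. Then \eqref{Good} gives $\sk{\xi,d^*}\le-16\lambda+\lambda=-15\lambda$.

We claim that $E$ always contains $\cB_\sigma(d^*)$. This is true initially. Let $e\in\cB_\sigma(d^*)$. For a cut from 2), the projection inequality gives $\sk{\xi,e-\bar e}\le\sigma\norm\xi-\norm\xi^2<0$. For a cut from 3),
\[
\sk{\xi,e-\bar e}\le\sk{\xi,d^*-d}+2\sigma\norm\xi\le-8\lambda+4\lambda<0.
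\]
This proves the claim and shows that $\xi\ne0$. Each cut multiplies the volume of $E$ by at most $\exp(-1/(2n+2))$ \cite{GLS}. After $I$ cuts the volume would be smaller than that of $\cB_\sigma(d^*)$, because $\delta/\sigma=L/\gamma$. So Step returns a point before the loop ends.
\end{proof}

\begin{remark}
The ellipsoids can be replaced by the subproblem of a level bundle method \cite{LNN}. Let $d_i$ be the shortest $d\in D$ with $\sk{\xi_j,d}\le-15\lambda$ for all previous cuts $\xi_j$. Under the assumptions of the lemma, $d^*$ stays feasible, and \eqref{Good} gives $\norm{d_{i+1}}^2-\norm{d_i}^2\ge\norm{d_{i+1}-d_i}^2\ge16\sigma^2$. Thus Lemma \ref{LemStep} and Theorem \ref{ThConv} below also hold for this variant, with $I=1+\lfloor16L^2/\eps^2\rfloor$.
\end{remark}

\subsection{Convergence to C-stationary points}

Call the list \emph{exhaustive} if, for all integers $j,M\ge1$ and $K\ge3$, it contains a vector $(1/j,1/j,j,0,K,M,\eta)$ with $\eta\le1/M$. Writing down such a list requires no knowledge of the problem.

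\begin{theorem}\label{ThConv}
For every design, every exhaustive list and every starting point, all accumulation points of $(x^{(k)})$ satisfy \eqref{Cstat}.
\end{theorem}

\begin{proof}
Suppose that an accumulation point $\hat x$ violates \eqref{Cstat}. By separation there is $p\in U_{ad}$ with $\sk{\xi,p-\hat x}<0$ for all $\xi\in\partial_c\vartheta(\hat x)$. By upper semicontinuity there are $R,\alpha>0$ such that $\cB_{2R}(\hat x)\subset\Omega$, $2R<\norm{p-\hat x}$ and
\[
\sk{\xi,p-x}\le-\alpha\norm{p-x}\qquad\forall x\in\cB_{2R}(\hat x),\ \xi\in\partial_c\vartheta(\cB_{2R}(\hat x)).
\]
Choose an integer $j>\max\{1/R,1/\alpha\}$ that bounds the norms of these subgradients. Fix $\delta=\eps=1/j$, $L=j$ and $J=0$. No point $x$ of $X:=U_{ad}\cap\cB_R(\hat x)$ is $(\delta,\eps)$-stationary, as $d=\delta(p-x)/\norm{p-x}$ shows.

By Proposition \ref{PropG}, the set
\[
\mathcal N:=\{z\in\cB_{2R}(\hat x)\mid\diam G(z)\ge\gamma\}
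\]
is compact and has measure zero. By \eqref{Cons}, for sequences in $\cB_{2R}(\hat x)$ and radii $r_k\ge0$,
\begin{equation}\label{Lim}
z_k\to z,\quad r_k,\eta_k\to0,\quad\diam A_{\eta_k}(\cB_{r_k}(z_k))>\gamma\quad\Longrightarrow\quad z\in\mathcal N.
\end{equation}

\emph{Claim 1. There is $K$ such that (H1) holds for all $(a,d)\in X\times\cB_{\delta/2}(0)$ whenever $M\ge K$ and $\eta\le1/K$.}

Otherwise there are violating data $(a_K,d_K,M_K,\eta_K)$ for every $K$. Along a subsequence, $(a_K,d_K)\to(a,d)$. For the limit pair consider the compact set
\[
Z:=\{\omega\in\C\mid\psi_\omega(t)=0\mbox{ and }z_v(t)\in\mathcal N\mbox{ for some }t\in[0,1]\}.
\]
For each $t$, the set of $v$ with $z_v(t)\in\mathcal N$ is null. By Fubini's theorem, $\{t\mid z_v(t)\in\mathcal N\}$ is null for almost every $v$. The section of $Z$ at $v$ lies in the image of this set under the Lipschitz function $\psi_{(0,v)}$. Hence $\mathbb P(Z)=0$, and by density some $\omega_l$ lies outside $Z$.

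For $K\ge l$, the failure of (H1) provides $t_K$ at which, for the pair $(a_K,d_K)$, we have $|\psi_{\omega_l}(t_K)|\le2^{-K}L/\gamma$ while the diameter in (H1) exceeds $\gamma$. Passing to a limit point of $(t_K)$ and using \eqref{Lim}, we obtain $\omega_l\in Z$, a contradiction.

\emph{Claim 2. For this $K$, (H2) holds for all these pairs whenever $M$ is large and $\eta\le1/M$.}

Now $r>0$ is fixed. If the claim fails, there are points $z_M\to z$, along a sequence $M\to\infty$, with $\diam A_{\eta_M}(z_M+rv_l)>\gamma$ for all $l\le M$. By \eqref{Lim}, $z+rv_l\in\mathcal N$ for every $l$. The closed null set $\mathcal N$ then contains a cube, which is impossible.

By the two claims and Lemma \ref{LemStep}, some vector $\pi_i$ of the list makes Step succeed at every point of $X$. So whenever $x^{(k)}\in X$, the next iterate comes from one of $\pi_1,\dots,\pi_i$, and $\vartheta$ decreases by at least a fixed positive amount. This happens infinitely often, although $\vartheta(x^{(k)})$ decreases to $\vartheta(\hat x)$. This contradiction completes the proof.
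\end{proof}

\subsection{The number of oracle calls}

To make (H1) and (H2) quantitative we need semialgebraic structure only on small balls, and only up to second order.

\begin{definition}\label{DefModel}
Let $\Lambda\ge1$. The oracle \emph{has $(\nu,b,\Lambda)$-models} if $\partial_c\vartheta(\Omega)\subset\cB_\Lambda(0)$ and the following holds for all $a\in U_{ad}$ and $0<\rho<1/\Lambda$ with $\B_\rho(a)\subset\Omega$. For some $m'\ge0$ there are $(\nu,b)$-simple mappings $h,H$ on $W=\B_\rho(0)\times\B_\rho(a)\subset\R^{m'}\times\R^n$ which satisfy the assumptions of Lemma \ref{LemOsc} and, for all $z\in\B_\rho(a)$ and $\eta\le\rho^2$,
\begin{equation}\label{Model}
|\vartheta(z)-h(0,z)|\le\Lambda\rho^2,\qquad
A_\eta(z)\subset\Pi H\big(\cB_{\Lambda\rho^2}(0)\times\{z\}\big)+\cB_{\Lambda\rho}(0).
\end{equation}
Here $\Pi$ is the projection onto the last $n$ coordinates.
\end{definition}

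\begin{theorem}\label{ThCompl}
For each $b$ there is a constant $c$ with the following property. Let the design be universal and let the oracle have $(\nu,b,\Lambda)$-models. Let $\delta,\eps\in(0,1]$, $U_{ad}+\cB_\delta(0)\subset\Omega$ and $\Delta:=\vartheta(x^{(0)})-\inf_{U_{ad}}\vartheta<\infty$. Choose an integer $K\ge\nu^c+3\log_2(\Lambda/\eps)$ and start the list with
\[
\pi_1=(\delta,\eps,\Lambda,2K,K,K,16^{-K}\delta^2).
\]
Then Step$(x^{(k)},\pi_1)$ fails for the first time after $O\big(n^2K^3(1+\Delta/(\delta\eps))\big)$ oracle calls in total, and this iterate $x^{(k)}$ is $(\delta,\eps)$-stationary.
\end{theorem}

\begin{proof}
We verify (H1) and (H2) for $a\in U_{ad}$ and $\norm d\le\delta/2$. Put $\rho:=\tau\delta=4^{-K}\delta$ and $\mu:=\Lambda\rho^2$, so that $\eta=\rho^2$ and $r=2^{-K}\rho$. Below, $N=2^{\nu^{O(1)}}\ge1$ is a bound independent of $K$. We choose $c$ so large that
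\begin{equation}\label{Kbig}
2^K\ge12N(\Lambda/\gamma)^3.
\end{equation}
This implies $\rho<1/\Lambda$, $\mu/r\le\Lambda2^{-K}\le1$, $2\Lambda\rho\le\gamma/2$ and the standing requirement on $\eta$.

Take the model $h,H$ for $(a,\rho)$ and put $o_q(z):=\sum_{i=1}^no_{q,m'+i}(0,z)$. We use it only for $q\le2r$ and $\norm{z-a}\le17\rho/32+r$, and then $\cB_q(0,z)\subset W$. By \eqref{Model},
\begin{equation}\label{Diam}
\diam A_\eta(z)\le o_\mu(z)+\gamma/2,\qquad\diam A_\eta(\cB_r(z))\le o_{2r}(z)+\gamma/2.
\end{equation}
Integrate the $i$-th summand of $o_q$ first in the $i$-th coordinate. Lemma \ref{LemOsc} and Markov's inequality give, for every cube $z+\ell[0,n^{-1/2}]^n$ in the above region,
\begin{equation}\label{Markov}
\mathbb P\{o_q(z+\ell v)>\gamma/2\}\le\frac{N\Lambda q}{\gamma\ell}.
\end{equation}

\emph{Condition (H2).} Take $q=\mu$ and $\ell=r$. By \eqref{Kbig}, the right-hand side of \eqref{Markov} is at most $1/2$. The set $\{\omega\in\C\mid o_\mu(z+rv)\le\gamma/2\}$ is thus short and has measure at least $1/2$. If $c$ is large enough, it contains one of the first $M=K\ge\nu^c$ design points. Now \eqref{Diam} gives (H2).

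\emph{Condition (H1).} Put $T_v:=\{t\in[0,1]\mid o_{2r}(z_v(t))>\gamma/2\}$. This set is short, so it has at most $N$ components. Apply \eqref{Markov} for each $t$ with $q=2r$ and $\ell=\tau\sigma$. Since $q/\ell=2\beta$, the mean length of $T_v$ is at most $2N\beta\Lambda/\gamma$. The function
\[
\psi^0_v(t):=\frac{h(0,z_v(t))-\vartheta(a)}{\tau\lambda}+6t-2
\]
is $(\Lambda/\gamma)$-Lipschitz, and \eqref{Model} gives $|\psi^0_v(t)-s-\psi_\omega(t)|\le\Lambda\rho/\gamma\le\beta$. Consider the short set
\[
Z:=\{(s,v)\in\C\mid|\psi_v^0(t)-s|\le2\beta\mbox{ for some }t\in T_v\}.
\]
Its section at $v$ has length at most $(\Lambda/\gamma)|T_v|+4N\beta$. Therefore
\[
\mathbb P(Z)\le2N\beta(\Lambda/\gamma)^2+4N\beta\le6N(\Lambda/\gamma)^32^{-K}\le1/2.
\]
So, for $c$ large enough, some $\omega_l$ with $l\le M$ lies outside $Z$. If $|\psi_{\omega_l}(t)|\le\beta$, then $|\psi^0_{v_l}(t)-s_l|\le2\beta$, and hence $t\notin T_{v_l}$. Now \eqref{Diam} gives (H1).

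The data $a,d,z,\rho,r,\vartheta(a)$ and the other parameters enter these formulas only as real constants. The lengths of the formulas, and thus $N$ and $c$, do not depend on their values.

By Lemma \ref{LemStep}, a run with $\pi_1$ can fail only at a $(\delta,\eps)$-stationary point. At most $64\Delta/(\delta\eps)$ runs succeed, and by \eqref{Cost} each run makes $O(n^2K^3)$ calls.
\end{proof}

An exhaustive list that starts with $\pi_1$ has the properties of both theorems.

\section{On the ImP approach to MPECs}

We return to \eqref{MPEC}. Let $\Sp^*Q$ be the adjoint SC (subspace containing) derivative of $Q$ \cite[Definition 2.1]{GKO}. It has a closed graph, and its values consist of $m$-dimensional subspaces $\operatorname{rge}(Z^*,X^*,Y^*)$ with $Z^*,Y^*\in\R^{m\times m}$ and $X^*\in\R^{n\times m}$. We use the assumptions of \cite{GKO}, with polyhedrality removed from (A2).
\begin{enumerate}
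\item[(A1)] $S$ is single-valued and continuous on an open set $\Omega\supset U_{ad}$.
\item[(A2)] $U_{ad}$ is nonempty, closed and convex.
\item[(A3)] $Q$ is SCD-semismooth$^*$ \cite[Definition 2.4]{GKO} at $((x,S(x)),-f(x,S(x)))$ for all $x\in\Omega$.
\item[(A4)] At these points, $\nabla_yf(x,S(x))^TZ^*+Y^*$ is nonsingular for every subspace in $\Sp^*Q$.
\item[(A5)] $\varphi$ is semismooth with respect to a mapping $\Phi$ at all points $(x,S(x))$, $x\in\Omega$.
\end{enumerate}
The oracle is that of \cite{GKO}, except that it may be evaluated at an approximate equilibrium.

\boxedtext{Oracle, for $x\in\Omega$ and accuracy $\eta$:
\begin{enumerate}
\item[1)] Find $y$ and $u\in f(x,y)+Q(x,y)$ such that $\norm u$, $\norm{y-S(x)}$ and $|\varphi(x,y)-\vartheta(x)|$ are at most $\eta$.
\item[2)] Choose $(g_x,g_y)\in\Phi(x,y)$ and $\operatorname{rge}(Z^*,X^*,Y^*)\in\Sp^*Q((x,y),u-f(x,y))$.
\item[3)] Solve $(\nabla_yf(x,y)^TZ^*+Y^*)p=-g_y$.
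\item[4)] Return $\varphi(x,y)$ and $\xi:=g_x+(\nabla_xf(x,y)^TZ^*+X^*)p$.
\end{enumerate}
If a set in 2) is empty or the matrix in 3) is singular, return $\varphi(x,y)$ and $\xi:=0$.}

For the complexity bound we add a quantitative form of assumption (A1') of \cite{GKO}, together with smoothness. Put $\widetilde S(u,x):=\{y\mid u\in f(x,y)+Q(x,y)\}$.
\begin{enumerate}
\item[(A6)] For some $\kappa\ge1$, $\widetilde S$ is single-valued and $\kappa$-Lipschitz on $\B_{1/\kappa}(0)\times\Omega$. On each ball $\B_{1/\kappa}(x,S(x))$, $x\in\Omega$, the derivatives $\nabla f$ and $\nabla\varphi$ exist and are $\kappa$-Lipschitz, $\norm{\nabla\varphi}\le\kappa$, and $\Phi=\{\nabla\varphi\}$.
\end{enumerate}

\begin{theorem}\label{ThMPEC}
Assume (A1)--(A5).
\begin{enumerate}
\item[(i)] With any design and any exhaustive list, every accumulation point of the algorithm is C-stationary for \eqref{Red}, whatever choices the oracle makes.
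\item[(ii)] Assume also (A6), and let $\gph Q$ be $(\nu,1)$-simple. Let $\delta,\eps\in(0,1]$, $U_{ad}+\cB_\delta(0)\subset\Omega$ and $\Delta<\infty$. With a universal design and a vector $\pi_1$ depending only on $\nu,\kappa,\delta,\eps$, the algorithm certifies a $(\delta,\eps)$-stationary point of \eqref{Red} within the number of calls \eqref{Bound}. The required precision $\log(1/\eta)$ is polynomial in $\nu$ and $\log(\kappa/(\delta\eps))$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $A_\eta(x)$ consist of $\partial_c\vartheta(x)$ and all possible outputs $\xi$.

(i) By \cite[Lemma 2.10]{GKO}, (A5) also holds for $\cocl\Phi$. Let $\Theta(x)$ be the set of vectors produced by 2)--4) with $u=0$, $y=S(x)$ and $\cocl\Phi$ in place of $\Phi$. By \cite[Corollary 2.14]{GKO}, $\vartheta$ is $\Theta$-ss on $\Omega$. It remains to check \eqref{Cons}.

Let $x_k\to x\in\Omega$ and $\eta_k\to0$. The points used in 2) converge to $((x,S(x)),-f(x,S(x)))$. By (A3) and (A5), the sets in 2) are eventually nonempty and the vectors $(g_x,g_y)$ are bounded. The output does not depend on the basis of the subspace, so we may use orthonormal bases. Every subsequence has a further subsequence along which these bases and vectors converge. The limits are a basis of a subspace in $\Sp^*Q$ at the limit point and an element of $(\cocl\Phi)(x,S(x))$. By (A4), the matrices in 3) are eventually nonsingular and the outputs converge to an element of $\Theta(x)$. This proves \eqref{Cons}, and Theorem \ref{ThConv} applies.

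(ii) We show that the oracle has $(\nu^{O(1)},O(1),\Lambda)$-models with $\Lambda:=32\kappa^5$. The assertion then follows from Theorem \ref{ThCompl}, since $n\le\nu$. The subgradients of $\vartheta$ have norm at most $\kappa(1+\kappa)\le\Lambda$.

Put $\widetilde\vartheta(u,x):=\varphi(x,\widetilde S(u,x))$. By \cite[Lemma 3.2]{GKO}, the subspaces in $\Sp^*(f+Q)$ at $((x,\widetilde S(u,x)),u)$ are exactly $\operatorname{rge}(B_u^T,-B_x^T,I_m)$, where $(B_u\ B_x)$ is a limit of Jacobians of $\widetilde S$ at points tending to $(u,x)$. Combined with the sum rule \cite[(6)]{GKO}, this shows that for $\eta<1/\kappa$ the matrix in 3) is nonsingular and $\xi=\nabla_x\varphi+B_x^T\nabla_y\varphi$. Also $\partial_c\vartheta(x)\subset\Pi\partial_c\widetilde\vartheta(0,x)$ by \cite[Proposition 2.3.16]{Cl}. Hence
\begin{equation}\label{Enh}
A_\eta(x)\subset\Pi\,\partial_c\widetilde\vartheta\big(\cB_\eta(0)\times\{x\}\big).
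\end{equation}

Fix $a$ and $\rho$ as in Definition \ref{DefModel}. We use Robinson's partial linearization \cite{Ro}. Let $f_0,\varphi_0$ be the linearizations of $f,\varphi$ at $(a,S(a))$, and put $R_1:=f-f_0$, $R_2:=\varphi-\varphi_0$ and $Y:=\cB_{3\kappa\rho}(S(a))$. The set $\B_\rho(a)\times Y$ lies within $4\kappa\rho<1/\kappa$ of $(a,S(a))$. On this set,
\begin{equation}\label{Rem}
\norm{R_i}\le8\kappa^3\rho^2\le\rho/4,\qquad\norm{\nabla R_i}\le4\kappa^2\rho\le1/(8\kappa),\qquad i=1,2.
\end{equation}
For $(u,x)\in W:=\B_\rho(0)\times\B_\rho(a)$, the mapping $y\mapsto\widetilde S(u+R_1(x,y),x)$ sends $Y$ into itself and is a contraction with constant $1/8$. Its fixed point $S_0(u,x)$ is the only $y\in Y$ with
\[
u\in f_0(x,y)+Q(x,y).
\]
Since $f_0$ is affine, $S_0$ is short. Comparing fixed points shows that its Lipschitz constant is at most $\frac87(\kappa+\frac18)\le2\kappa$. Thus
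\[
h(u,x):=\varphi_0(x,S_0(u,x)),\qquad H:=\partial_ch
\]
are short, and $h$ is $3\kappa^2$-Lipschitz. By \cite{BDL}, they satisfy the assumptions of Lemma \ref{LemOsc}.

Now let $\norm u<\rho/2$, $x\in\B_\rho(a)$ and $y:=\widetilde S(u,x)$. Then $y\in Y$, the vector $u':=u-R_1(x,y)$ lies in $\B_\rho(0)$, and $y=S_0(u',x)$. Consequently,
\begin{equation}\label{Rep}
\widetilde\vartheta(u,x)=h\big(u-R_1(x,\widetilde S(u,x)),x\big)+R_2(x,\widetilde S(u,x)).
\end{equation}
Taking $u=0$ and using \eqref{Rem} gives $|\vartheta(x)-h(0,x)|\le(3\kappa^2+1)8\kappa^3\rho^2\le\Lambda\rho^2$.

Both remainders in \eqref{Rep} are $8\kappa^3\rho$-Lipschitz in $(u,x)$. Comparing difference quotients, we obtain for the Clarke directional derivatives
\[
\widetilde\vartheta^\circ((u,x);w)\le h^\circ((u',x);w)+\Lambda\rho\norm w\qquad\forall w.
\]
This means $\partial_c\widetilde\vartheta(u,x)\subset H(u',x)+\cB_{\Lambda\rho}(0)$. If $\norm u\le\rho^2$, then $\norm{u'}\le9\kappa^3\rho^2\le\Lambda\rho^2$. Together with \eqref{Enh}, this proves \eqref{Model}.
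\end{proof}

\begin{remark}
The polyhedral normal cones, the costs of change and the discrete Coulomb friction law in \cite[Sections 3.1, 3.3, 3.4]{GKO} have existential descriptions of length polynomial in the dimensions and the number of constraints. Part (ii) also covers nonsmooth objectives $\varphi=\phi\circ g$, where $g$ is $C^{1,1}$ and $\phi$ is Lipschitz and $(\nu,1)$-simple, for instance a maximum. Append the equations $y'-g(x,y)=0$ and $y''-\phi(y')=0$ to the GE, include $-\phi$ in $Q$, and apply the theorem to the enlarged problem with objective $y''$.
\end{remark}

\begin{example}
In \cite[Example 3.4]{GKO}, $U_{ad}=[-1,1]$ and $\vartheta(x)=\max\{-x,-x/2\}$, and the oracle may return $0$ at $x=0$. BT then stops there. The only C-stationary point is $1$. By Theorem \ref{ThMPEC}(i), our iterates converge to $1$ from every starting point and for every choice of subspaces.
\end{example}

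Finally we show that the dependence on $\nu$ cannot be removed. The constant answers in the proof are those of the resisting oracle in \cite{JKLSZ}, where the resulting bound is linear in $n$. We include the statement to delimit Theorem \ref{ThMPEC} and claim no priority for it.

\begin{proposition}\label{PropLower}
Let $n\ge2$ and $N\le2^{n/2}$. For every deterministic method that accesses the problem only through the oracle, there is an MPEC satisfying (A1)--(A6), with $U_{ad}=\R^n$, $\kappa=9$, $\Delta\le1$ and $(O(nN),1)$-simple $\gph Q$, on which none of the first $N$ points generated, starting with $x^{(0)}$, is $(1/9,1/2)$-stationary.
\end{proposition}

\begin{proof}
Answer every call by the value $0$ and the vector $e_1$, and let $z^i$ be the distinct points among the first $N$ generated. Write $x=(x_1,x')$. By a volume argument, the closed unit ball of $\R^{n-1}$ contains $2^{n-1}$ points $w$ at mutual distance at least $1/2$. For a difference $z^i-z^j=(\alpha,\zeta)$, at most one of them satisfies $\norm{\zeta-\alpha w}<|\alpha|/4$. There are fewer than $2^{n-1}$ pairs. So for some $w$, the points $p^i:=p(z^i)$, where $p(x):=x'-x_1w$, satisfy
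\[
|z^i_1-z_1^j|\le4\norm{p^i-p^j}\qquad\forall i,j.
\]
In particular they are distinct. For small $\varrho>0$ the $5$-Lipschitz function
\[
g(p):=\min_i\big(z_1^i+5\max\{\norm{p-p^i}-\varrho,0\}\big)
\]
equals $z_1^i$ near $p^i$. Put $h(x):=\max\{x_1-g(p(x)),-1\}$. This function is $(1+5\sqrt2)$-Lipschitz and equals $x_1-z_1^i$ near $z^i$. On a neighborhood of $\cB_{1/9}(z^i)$ the truncation is inactive, so $h$ has slope $1$ along $(1,w)$. Hence every element of $\partial_{1/9}h(z^i)$ has norm at least $1/\sqrt2$.

Take $m=1$, $f(x,y)=\varphi(x,y)=y$ and $Q(x,y)=\{-h(x)\}$. Then $\widetilde S(u,x)=u+h(x)$ and $\vartheta=h$. Assumptions (A1)--(A6) hold, and the exact oracle gives the answers above. Introducing variables for $p$, for the norms $\norm{p-p^i}$ and for the terms of the minimum yields an existential formula of length $O(nN)$ for $\gph Q$.
\end{proof}

\section{Bilevel programming}

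Consider the problem of minimizing $\varphi(x,y)$ over $x\in U_{ad}$, where $y$ minimizes $g(x,\cdot)+q(x,\cdot)$. Here $g$ is twice continuously differentiable and $q$ is lower semicontinuous. Put $f:=\nabla_yg$ and $Q:=\partial_yq$, and assume that $\gph Q$ is closed. As in \cite[Section 4]{GKO}, suppose that the global minimizer is unique and continuous on $\Omega$, and denote it by $S(x)$. The GE may have other solutions, so (A6) may fail.

\begin{corollary}
Let (A2)--(A5) hold for this selection $S$.
\begin{enumerate}
\item[(i)] With any design and any exhaustive list, every accumulation point of the algorithm is C-stationary for the reduced problem.
\item[(ii)] Let $g,\varphi,\Phi$ and the epigraph of $q$ be $(\nu,b)$-simple. Let the lower level be solved exactly, and let all possible oracle vectors on $\Omega$ have norm at most $\Lambda$, $\Lambda\ge1$. Then the oracle has $(\nu^{O(1)},O(1),\Lambda)$-models, so that Theorem \ref{ThCompl} applies.
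\end{enumerate}
\end{corollary}

\begin{proof}
The proof of Theorem \ref{ThMPEC}(i), like \cite[Corollary 2.14]{GKO}, uses only that $S$ is a continuous selection of solutions. This gives (i).

For (ii), let $\Theta(x)$ be the set of exact oracle vectors and take $A_\eta=G=\cocl\Theta$. On a ball $\B_\rho(a)\subset\Omega$, the mappings $S$, $\vartheta$, $\Theta$ and $G$ arise from the data by a bounded number of the operations listed in Section 2.2, with subspaces represented by their projection matrices. They are therefore short. Definition \ref{DefModel} holds with $m'=0$, $h=\vartheta$ and $H=G$.
\end{proof}

The same argument covers exactly solved MPECs with $(\nu,b)$-simple $f,Q,\varphi,\Phi$ and bounded oracle vectors, without (A6).

\section{Conclusion}

The results extend the convergence theorem of \cite{GKO} in three respects.
\begin{enumerate}
\item[(i)] The pseudosubgradient oracle suffices for a deterministic method to reach C-stationarity of the reduced problem at every accumulation point. No additional assumption on the data is needed.
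\item[(ii)] The subspaces may be computed at approximate equilibria, and $U_{ad}$ need not be polyhedral.
\item[(iii)] For strongly regular equilibria with semialgebraic $Q$ and $C^{1,1}$ data, a descent step or a stationarity certificate costs a number of calls polynomial in $\nu$ and $\log(\kappa/\eps)$. Without a bound on $\nu$, no bound polynomial in $n$ exists.
\end{enumerate}
We leave open the explicit construction of a universal design and the best exponent in \eqref{Bound}.

\end{document}
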